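# Zero-order Linear Minimization Oracles: How Many Function Values Does a Muon Step Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeroth-order (ZO) versions of `Muon` apply the spectral-norm linear minimization oracle (LMO) to a few finite differences, take a step, and discard the measurements. This saves memory, but the LMO then acts mostly on noise. We determine how many finite differences per step are needed for the *mean* step to be an approximate LMO of the true gradient. For the $\ell_\infty$-norm, one is enough. For the spectral norm on $n\times n$ matrices, the best approximation factor with $q$ differences is $\min\{1,q/n^2\}^{1/4}$ if the directions are chosen in advance, and $\min\{1,q/n\}^{1/2}$ if they are chosen adaptively, up to factors $n^{o(1)}$. The lower bounds allow arbitrary directions and arbitrary post-processing, and they persist even if the mean step may be $\exp(n^{o(1)})$ times shorter than a single step. The adaptive threshold is attained by `RiPoSte`, a method that changes one column per step and stores $O(n\sqrt{\log n})$ numbers.

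## 1 Introduction

The parameters of a neural network layer form a matrix, so we consider the problem
$$\min_{X\in\mathbb R^{n\times n}} f(X).$$
When backpropagation does not fit in memory, one can work with the differences
$$\frac{f(X+\tau E)-f(X)}{\tau}\approx\langle\nabla f(X),E\rangle. \tag{1}$$
A ZO method measures a few of them, updates $X$ in place, and forgets them. It never stores a second object of the size of $X$ [2].

A separate line of work changes the geometry of the update. `Muon` [3] moves along the polar factor of the gradient, which solves a linear minimization problem over the spectral-norm ball [4, 5]. Small singular directions of the gradient then receive the same weight as large ones.

Bystrov, Medyakov, Bylinkin and Beznosikov [1] combine the two ideas. Their methods `AdaNAGED` and `AdaMuGED` apply an LMO to a gradient estimate built from one difference, and choose the stepsize by a parameter-free rule. However, an LMO ignores positive scaling. The step of `AdaMuGED` is therefore, up to sign, the polar factor of the random matrix $E$, and the objective supplies only that sign. A single step cannot resemble a `Muon` step, but the average of many steps might. This is how ordinary ZO descent imitates gradient descent.

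This leads to our question: *how many finite differences must one step use so that its mean is an approximate spectral LMO of the true gradient?* We show that the answer is $n^{2-o(1)}$ for directions chosen in advance and $n^{1\pm o(1)}$ for adaptive directions. We also find the whole trade-off below these thresholds.

## 2 Related Work and Contribution

### 2.1 Related Work

**Zeroth-order Muon.** Petrov et al. [6] orthogonalize a full momentum matrix assembled from coordinate differences. Lang et al. [7] observe experimentally that orthogonalizing a plain ZO estimate does not help, and they orthogonalize inside a random subspace instead. Allen et al. [8] merge gradient estimation with orthogonalization. P. Xie [9] compares random rank-one probing with exhaustive probing, and leaves open how the choice of probes determines the quality of the update. To our knowledge, none of these works gives a lower bound over all probing schemes, or a near-exact mean step for arbitrary gradients from $o(n^2)$ differences.

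**LMO under noise.** Under dominant isotropic Gaussian noise, the expected polar factor is approximately linear in the signal [10, 11]. This describes one estimator. It leaves open whether other probes or a debiasing correction could restore the geometry.

**Sketching lower bounds.** Estimating the spectral or nuclear norm from a linear sketch takes nearly $n^2$ measurements [12, 13, 15]. These results concern a single run that succeeds with constant probability. They do not constrain a mean over arbitrarily many runs: recovering a matrix takes $n^2$ measurements, yet one measurement estimates it without bias. Our argument draws on moment matching [17], low-degree expansions of likelihood ratios [16], and the truncated second-moment method of [13].

**Matrix functions and preconditioning.** Writing a polar factor or matrix sign through ridge regression is standard [18, 19]. Our ridge solver is a version of the alternating sketch-and-Woodbury recursion of Dereziński and Sidford [22], which builds on [20, 21]. We use it as a tool, and include a proof because we count scalar measurements rather than arithmetic operations. Two-sided random compression of Schatten norms is studied in [14].

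### 2.2 Contribution

- We prove *lower bounds for every probing scheme* (Theorem 1). The main new ingredient is a random matrix of logarithmic rank that satisfies Gaussian-type integration by parts against all low-degree polynomials, with a score of the same rank.
- We give a method whose mean step is a *$(1-\varepsilon)$-approximate spectral LMO for every gradient*, using $(n/\varepsilon)^{1+o(1)}$ rank-one probes (Theorem 2).
- We *match both lower bounds at every budget*, up to factors $n^{o(1)}$ (Theorem 3 and Corollary 1).
- We show that *no stepsize rule repairs the loss* (Corollary 2). This applies in particular to `AdaMuGED`.

## 3 Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the spectral, nuclear and Frobenius norms, and $|\cdot|$ for the Euclidean norm. The letter $C$ denotes absolute constants that may change between occurrences. Throughout, $n\ge2$.

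**LMO.** If $G=U_1\operatorname{diag}(\sigma_i)U_2^\top$ is a compact SVD, then $\operatorname{Polar}(G)=U_1U_2^\top$. The LMO of the spectral unit ball returns $-\operatorname{Polar}(G)$. Descent analyses such as [1, 5] rely on the two properties
$$\|\operatorname{Polar}(G)\|\le1,\qquad\langle G,\operatorname{Polar}(G)\rangle=\|G\|_*. \tag{2}$$

**Zero-order optimization.** A *probe* of $G=\nabla f(X)$ in direction $E$ returns $\langle G,E\rangle$. For linear $f$, this equals (1) for every $\tau$, so our lower bounds cover differences of any radius. For differentiable $f$, it is the limit of (1) as $\tau\to0$.

**Definition 1.** A *$q$-probe rule* draws a random seed, makes at most $q$ probes, and returns a matrix $V$ with $\|V\|\le1$. Each direction, and the output, is a measurable function of the seed and the earlier answers. The rule is *non-adaptive* if the directions depend only on the seed. Its *mean step* is $\Phi(G)=\mathbb E[V]$.

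The associated method is
$$X^{t+1}=X^t-\gamma^tV^t, \tag{3}$$
where $V^t$ comes from a fresh run of the rule on $\nabla f(X^t)$. The stepsize $\gamma^t\ge0$ may depend on all earlier iterations. The drift of (3) is $-\gamma^t\Phi(\nabla f(X^t))$, so we ask for an approximate form of (2) from $\Phi$ alone.

**Definition 2.** Let $\alpha>0$ and $K\ge1$. A rule is an *$(\alpha,K)$-LMO* if, for every $G\ne0$,
$$\langle G,\Phi(G)\rangle\ge\max\Big\{\alpha\|\Phi(G)\|,\ \frac1K\Big\}\,\|G\|_*. \tag{4}$$
We call $\alpha$ the *fidelity* and $K$ the *slowdown*.

Fidelity measures the direction of the mean step. After rescaling to the unit ball, that step attains an $\alpha$-fraction of the optimal value in (2). Necessarily $\alpha\le1$. The slowdown only excludes mean steps of negligible length. Reading all $n^2$ entries and returning $\operatorname{Polar}(G)$ gives a $(1,1)$-LMO.

## 4 Main Results

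**Motivation.** Suppose $G$ is a standard Gaussian matrix plus $k$ outliers of sizes $h,2h,\dots,kh$, where $h\gg\sqrt n$. As long as $k^2h\ll n^{3/2}$, almost all of the nuclear norm comes from the bulk, whose singular values are of order $\sqrt n$. A good LMO must give the bulk about as much weight as the outliers.

An odd polynomial of degree below $2k$ cannot do so. Its slope at zero is determined by its values at the outliers, and the bulk receives relative weight of about $\sqrt n/h$ at most. We show that an arbitrary rule suffers the same loss when it has too few probes to detect the outliers.

**The hard gradients.** Let $Z$ have independent $\mathcal N(0,1)$ entries. Let $u_i,v_i\sim\mathcal N(0,I_n/n)$ for $1\le i\le k$, all independent. Put $s_i=ih$ and
$$Y=\sum_{i=1}^ks_iu_iv_i^\top,\qquad W=n^2\sum_{i=1}^kw_iu_iv_i^\top,\qquad w_i=\frac{2(-1)^{i+1}}{s_i}\cdot\frac{\binom{2k}{k+i}}{\binom{2k}{k}}. \tag{5}$$
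The $w_i$ are the classical central-difference weights. The gradient is $G=Z+Y$. For $k<n$ the matrix $Y$ has no density, but $W$ acts as its score on low-degree polynomials.

**Lemma 1.** *For every polynomial $p$ on $\mathbb R^{n\times n}$ of degree at most $2k$,*
$$\mathbb E[W\,p(Y)]=\mathbb E[\nabla p(Y)].$$

As a consequence, a rule correlates with the full-rank matrix $Z$ only as much as it correlates with the rank-$k$ matrix $W$.

**Lemma 2.** *Consider a $q$-probe rule. Put $\bar q=q^{1/2}$, or $\bar q=q^{1/4}$ if the rule is non-adaptive. Suppose that $k^4\bar q\le\sqrt n$ and $h=2^{-7}n/(k^3\bar q)$. Then*
$$\big|\mathbb E\langle Z-W,\Phi(Z+Y)\rangle\big|\le n^C\,2^{-k/2}.$$

Comparing the nuclear norms of $Z$ and $W$ gives our main theorem.

**Theorem 1.** *If a $q$-probe rule is an $(\alpha,K)$-LMO, then*
$$\alpha\le C\log^4(nK)\,\Big(\frac qn\Big)^{1/2}.$$
*If the rule is non-adaptive, then*
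$$\alpha\le C\log^4(nK)\,\Big(\frac q{n^2}\Big)^{1/4}.$$

**Discussion.** The slowdown enters only through its logarithm. Fix $\delta>0$. With $n^{1-\delta}$ adaptive probes, or $n^{2-\delta}$ non-adaptive ones, constant fidelity forces $K\ge\exp(n^{\Omega(\delta)})$. Thus the bias cannot be traded for a polynomial increase in variance.

For comparison, the Euclidean direction $\Phi(G)\propto G$ already has fidelity $n^{-1/2}$, because $\|G\|\,\|G\|_*\le\sqrt n\,\|G\|_F^2$. With $O(1)$ probes and polynomial slowdown, no rule improves on this by more than a polylogarithmic factor.

**Our estimator.** For the upper bound we start from
$$\operatorname{Polar}(G)=\frac1\pi\int_0^\infty2\lambda G(G^\top G+\lambda^2I)^{-1}\,\frac{d\lambda}\lambda.$$
The matrix $2\lambda G(G^\top G+\lambda^2I)^{-1}$ has norm at most one. Since only the mean matters, we sample one $\lambda$ and one column. This leaves a single ridge system, which the recursion of [22] solves with few probes.

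**Lemma 3.** *Let $n$ be a power of two, $N\ge\max\{n,4\}$ and $\lambda>0$. There is a random linear map $\mathcal S$ that can be applied to any vector with $N^{1+o(1)}$ rank-one probes of $G$ and $O(n\sqrt{\log N})$ stored numbers. These costs hold for every $G$. If $\|G\|_*\le N\lambda$, then with probability at least $1-N^{-9}$,*
$$\|I-(G^\top G+\lambda^2I)\mathcal S\|\le N^{-9}.$$

Here $N^{o(1)}$ stands for $\exp(O(\sqrt{\log N}\log\log N))$.

**Algorithm and theoretical analysis.** We call the resulting rule `RiPoSte` (`RIdge POlar STEp`). It needs no information about $G$. One probe gives a crude scale (Line 2), and a test discards unsuccessful solves (Line 4). The test does not depend on the chosen column, so it only reweights the integral over $\lambda$. If $n$ is not a power of two, we pad $G$ with zeros and crop the output.

> **Algorithm 1: RiPoSte**
>
> **Input:** budget $N\ge2n$, probe access to $G$
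>
> 1. Draw $g,g',z\sim\mathcal N(0,I)$ and $\omega\sim\mathrm{Unif}[-4,4]$ independently.
> 2. Set $\lambda=N^\omega|g^\top Gg'|$. If $\lambda=0$, return $0$.
> 3. Draw the solver $\mathcal S$ of Lemma 3 for $(N,\lambda)$.
> 4. If $|z-(G^\top G+\lambda^2I)\mathcal Sz|>N^{-7}$, return $0$.
> 5. Draw a uniform coordinate vector $e$ and compute $x=2\lambda G\mathcal Se$.
> 6. Return $V=xe^\top/\max\{1,|x|\}$.

**Theorem 2.** *Algorithm 1 uses $N^{1+o(1)}$ rank-one probes and stores $O(n\sqrt{\log N})$ numbers. There is a positive $\kappa=O(n\log N)$, depending only on $n$ and $N$, such that for every $G\ne0$,*
$$\|\kappa\Phi(G)\|\le1,\qquad\langle G,\kappa\Phi(G)\rangle\ge\Big(1-\frac{Cn}N\Big)\|G\|_*,$$
$$\|\kappa\Phi(G)-\operatorname{Polar}(G)\|\le\frac{C\|G\|_*}{N\sigma_{\min}},$$
*where $\sigma_{\min}$ is the least nonzero singular value of $G$. In particular, for $0<\varepsilon\le1/2$, the choice $N=\lceil Cn/\varepsilon\rceil$ gives a $(1-\varepsilon,2\kappa)$-LMO.*

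For fixed $\varepsilon$, the probe count does not depend on the conditioning of $G$. In the mean, $\kappa$ steps do the work of one `Muon` step. Together they use $n^{2+o(1)}$ probes, about the price of one full finite-difference gradient, but that gradient is never stored.

Smaller budgets are handled by working in a random $a\times a$ block.

**Theorem 3.** *For every integer $1\le a\le n$, there is a $(\frac14\sqrt{a/n},\,Cn^{3/2})$-LMO that uses $a^2$ non-adaptive probes, and another that uses $a^{1+o(1)}$ adaptive probes.*

Theorems 1 and 3 together determine both trade-offs.

**Corollary 1.** *Let $Cn^{3/2}\le K\le\exp(n^{o(1)})$. Uniformly in $q\ge1$, the best fidelity of a $q$-probe rule with slowdown $K$ is*
$$n^{\pm o(1)}\min\{1,q/n\}^{1/2}.$$
*Among non-adaptive rules it is*
$$n^{\pm o(1)}\min\{1,q/n^2\}^{1/4}.$$

### 4.1 Results for different optimizers

**Sign descent.** Definition 2 makes sense for any pair of dual norms. For the $\ell_\infty$-norm on $\mathbb R^d$, probe a uniform coordinate $i$ and return $\operatorname{sign}(g_i)e_i$. The mean is $\operatorname{sign}(g)/d$, so one probe gives a $(1,d)$-LMO. The two geometries treated side by side in [1] therefore have very different ZO costs.

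**Parameter-free Muon.** Adapting the stepsize rescales the mean step but does not turn it.

**Corollary 2.** *Fix a $q$-probe rule and $K\ge1$. Let $\bar\alpha$ be twice the applicable bound in Theorem 1. There is $G\ne0$ such that, on $f(X)=\langle G,X\rangle$, method (3) satisfies*
$$\mathbb E[f(X^0)-f(X^T)]\le\|G\|_*\Big(\bar\alpha\,\mathbb E\|X^T-X^0\|+\frac1K\,\mathbb E\sum_{t<T}\gamma^t\Big)$$
*for every $T$ and all integrable stepsizes chosen from the past.*

On the same objective, exact `Muon` achieves $f(X^0)-f(X^T)=\|G\|_*\|X^T-X^0\|$. The direction of `AdaMuGED` is, up to a constant rescaling, a one-probe rule, since its second difference only affects later stepsizes and smoothing radii. Corollary 2 applies to it with $\bar\alpha=O(n^{-1/2}\log^4n)$ and $K$ any fixed power of $n$. Batches of random directions, including directions in a freshly drawn subspace, fall under the non-adaptive bound.

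**Muon with weight decay.** With weight decay, an LMO method solves a norm-constrained problem [5]. The usual Frank–Wolfe argument [27] shows that an accurate mean step is enough for this.

**Corollary 3.** *Let $f$ be convex, with $\|\nabla f(X)-\nabla f(X')\|_*\le L\|X-X'\|$ for all $X,X'$. Let $\rho>0$, and take $N$ and $\kappa$ as in the last part of Theorem 2. Starting from $X^0=0$, set*
$$X^{t+1}=(1-\gamma^t)X^t-\gamma^t\rho\kappa V^t,\qquad\gamma^t=\frac2{t+2},$$
*where $V^t$ is the output of Algorithm 1 on $\nabla f(X^t)$. Then*
$$\mathbb Ef(X^T)-\min_{\|X\|\le(1-\varepsilon)\rho}f(X)\le\frac{8L\rho^2\kappa^2}T,\qquad\mathbb E\|X^T\|\le\rho\Big(1+\kappa\sqrt{2/T}\Big).$$

## 5 Conclusion

A ZO step that forgets its measurements can reproduce sign descent in the mean with one probe. Reproducing `Muon` takes about $n^2$ probes chosen in advance, or about $n$ probes chosen adaptively.

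Our lower bounds concern the probes behind one update direction. They do not bound the total work needed to minimize $f$, and they do not cover directions that depend on a persistent buffer. The upper bounds assume exact arithmetic, and we have not tested `RiPoSte` experimentally. We have also not determined the exact lower-order factors, or the trade-off for a limited number of adaptive rounds.

---

## Appendix A. Notation and Useful Equations

We write $\|F\|_{L^p}=(\mathbb E|F|^p)^{1/p}$ and use the following standard facts.

**(Hyp)** If $F$ is a polynomial of degree at most $r$ in Gaussian variables and $p\ge2$, then $\|F\|_{L^p}\le p^{r/2}\|F\|_{L^2}$ [25].

**(Gau)** In the setting of (5), each of the events $|u_i|>2$, $|v_i|>2$, $\|Z\|>3\sqrt n$ and $\|Z\|_F^2<3n^2/4$ has probability at most $e^{-n/64}$.

**(Hoe)** For fixed vectors $x_j$ and independent uniform signs $\epsilon_j$, we have $\mathbb P(|\sum_j\epsilon_jx_j|^2>t\sum_j|x_j|^2)\le2e^{-t/2}$ [26].

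**(Ber)** Let $X_i$ be independent $b\times b$ matrices with $0\preceq X_i\preceq I/\ell$ and $\sum_i\mathbb EX_i\preceq I$. The matrix Bernstein inequality [24] gives $\mathbb P(\|\sum_i(X_i-\mathbb EX_i)\|>1/2)\le2be^{-\ell/10}$.

**(Che)** For $0<a<b$ and $0<\eta<1/2$, there is a polynomial $p$ of degree $O(\sqrt{b/a}\log(1/\eta))$ with $|1-xp(x)|\le\eta$ on $[a,b]$. Chebyshev iteration applies $p(MA)M$ to a vector using that order of products with $M$ and $A$, and $O(1)$ stored vectors [28].

## Appendix B. Proofs for the Lower Bounds

### Proof of Lemma 1

The difference of order $2k$ annihilates polynomials of lower degree. Hence $\sum_{i=-k}^k(-1)^i\binom{2k}{k+i}i^{2j}=0$ for $0\le j<k$. In terms of (5), this reads
$$\sum_iw_is_i=1,\qquad\sum_iw_is_i^{2j+1}=0\quad(1\le j<k). \tag{6}$$

For $\|A\|<n$, integrating first over $u_1$ and then over $v_1$ gives
$$m(A):=\mathbb Ee^{u_1^\top Av_1}=\det(I-A^\top A/n^2)^{-1/2}. \tag{7}$$
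Differentiating in $A$,
$$\mathbb E\big[u_1v_1^\top e^{u_1^\top Av_1}\big]=n^{-2}\,m(A)\,A(I-A^\top A/n^2)^{-1}.$$
By independence, for $A$ near zero,
$$\mathbb E\big[We^{\langle A,Y\rangle}\big]=\mathbb E\big[e^{\langle A,Y\rangle}\big]\sum_iw_is_iA\,(I-s_i^2A^\top A/n^2)^{-1}.$$
Expand each inverse as a geometric series. By (6), the sum equals $A+O(\|A\|^{2k+1})$. Therefore
$$\mathbb E\big[We^{\langle A,Y\rangle}\big]=\mathbb E\big[\nabla_Ye^{\langle A,Y\rangle}\big]+O(\|A\|^{2k+1}).$$
Both expectations are analytic near $A=0$. Comparing Taylor coefficients proves the claim for every monomial of degree at most $2k$. ∎

### Proof of Lemma 2

**Step 1: the likelihood ratio.** The quantity to be bounded is linear in $\Phi$, so we fix the seed. Since $q\le n^2$, we may assume that the rule makes exactly $q$ probes $E_1,\dots,E_q$ and that they are orthonormal. To arrange this, apply Gram–Schmidt and replace redundant probes by new directions. This preserves non-adaptivity.

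Let $y\in\mathbb R^q$ be the vector of answers. Put $\mu=\sum_ty_tE_t$, and let $\Pi$ be the orthogonal projection onto the span of the probes. Then $\mu$, $\Pi$ and $V$ are functions of $y$, and $\|\mu\|_F=|y|$.

Call the vectors $(u_i,v_i)_{i\le k}$ the spikes. By induction on $t$, given the spikes and $y_1,\dots,y_t$, the matrix $Z$ remains standard Gaussian on the orthogonal complement of $E_1,\dots,E_t$. This has two consequences. First,
$$\mathbb E[Z\mid\text{spikes},y]=\mu-\Pi Y.$$
Second, given the spikes, the density of $y$ relative to $\mathcal N(0,I_q)$ is
$$\Lambda=\Lambda(Y)=\exp\big(\langle\mu,Y\rangle-\theta^2/2\big),\qquad\theta=\|\Pi Y\|_F.$$

Let $\mathbb E_0$ denote expectation when $y\sim\mathcal N(0,I_q)$ is independent of the spikes. Let $\mathbb E_y$ and $\mathbb E_Y$ be its partial expectations over $y$ and over the spikes. Then
$$\mathbb E\langle Z-W,V\rangle=\mathbb E_y\big\langle V,\ \mathbb E_Y[\Lambda\cdot(\mu-\Pi Y-W)]\big\rangle. \tag{8}$$

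**Step 2: the low degrees cancel.** For fixed $y$, let $\Lambda_m$ be the Taylor polynomial of $\Lambda$ in $Y$ of degree $m$, and put $R_m=\Lambda-\Lambda_m$. Since $\nabla\Lambda=\Lambda\cdot(\mu-\Pi Y)$,
$$\nabla\Lambda_{2k}=\Lambda_{2k-1}\mu-\Lambda_{2k-2}\Pi Y.$$
Lemma 1 gives $\mathbb E_Y[\nabla\Lambda_{2k}-\Lambda_{2k}W]=0$. So the inner expectation in (8) equals
$$\mathbb E_Y\big[R_{2k-1}\mu-R_{2k-2}\Pi Y-R_{2k}W\big].$$
Regard $\Xi=(1,Y,W)$ as one Euclidean vector. Using $\|V\|_F\le\sqrt n$, we get
$$|\mathbb E\langle Z-W,V\rangle|\le\sqrt n\sum_{m=2k-2}^{2k}\delta_m,\qquad\delta_m=\mathbb E_y\Big[(1+|y|)\,\big|\mathbb E_Y[\Xi R_m]\big|\Big].$$
It remains to show that $\delta_m\le n^C2^{-k/2}$ for these three values of $m$.

We first record some moment bounds. The assumptions give $\sum_is_i\le n$ and $\sum_i|w_i|\le2k/h\le C$. Under the true law, $|y|\le\|Z+Y\|_F$. Hence $|y|$, $|\Xi|$ and $\Gamma:=(1+|y|)|\Xi|$ have fourth moments at most $n^C$ under both $\mathbb E$ and $\mathbb E_0$.

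Put $\beta=2^{-7}/(k^{3/2}\bar q)$. Then $\sum_is_i^2\le k^3h^2=\beta^2n^2$, so $\mathbb E\langle A,Y\rangle^2\le\beta^2\|A\|_F^2$ for every fixed $A$. For fixed $y$ and $p\ge2$, we obtain
$$\|\langle A,Y\rangle\|_{L^p}\le p\beta\|A\|_F,\qquad\|\theta\|_{L^p}\le p\beta\sqrt q. \tag{9}$$
The first bound is (Hyp). The second follows from the triangle inequality in $L^{p/2}$, applied to $\theta^2=\sum_t\langle E_t,Y\rangle^2$.

**Step 3: adaptive rules.** Here $\bar q=\sqrt q$. Let $\xi=|\langle\mu,Y\rangle|+\theta$. Under $\mathbb E_0$ we have $\||y|\|_{L^p}\le\sqrt{pq}$, so (9) gives
$$\|\xi\|_{L^{6k}}\le2(6k)^{3/2}\beta\sqrt q\le1/4. \tag{10}$$

If $\xi>0$, the entire function $z\mapsto\exp(z\langle\mu,Y\rangle-z^2\theta^2/2)$ has modulus at most $e$ on the circle $|z|=1/\xi$. By Cauchy's estimate, the homogeneous part of $\Lambda$ of degree $j$ is at most $e\xi^j$ in absolute value. This also holds when $\xi=0$. Summing,
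$$|\Lambda_m|\le2e\max\{1,2\xi\}^{m+1}. \tag{11}$$
If $\xi\le1/2$, summing the tail gives $|R_m|\le2e\xi^{m+1}$. If $\xi>1/2$, positivity of $\Lambda$ gives $R_m\ge-|\Lambda_m|$. In both cases the negative part satisfies
$$R_m^-\le2e(2\xi)^{m+1}.$$

The positive part is controlled by normalization. For fixed $Y$ and all real $z$, we have $\mathbb E_y\Lambda(zY)=1$. We may differentiate under the integral, because $|\langle\mu,Y\rangle|\le|y|\,\|Y\|_F$ and $\theta\le\|Y\|_F$. It follows that $\mathbb E_y\Lambda_m=1$, and so $\mathbb E_0R_m=0$. By (10),
$$\mathbb E_0|R_m|=2\,\mathbb E_0R_m^-\le2e\,2^{-m}.$$
Since $2m+2\le6k$, (10) and (11) also give $\mathbb E_0\Lambda_m^2\le8e^2$. Now use $|R_m|\le\Lambda+|\Lambda_m|$ and Cauchy–Schwarz:
$$\delta_m\le\mathbb E_0[\Gamma|R_m|]\le(\mathbb E_0|R_m|)^{1/2}\big(\mathbb E\Gamma^2+\mathbb E_0[\Gamma^2|\Lambda_m|]\big)^{1/2}\le n^C2^{-m/2}.$$

**Step 4: non-adaptive rules.** Now $\Pi$ is fixed and $\beta^2\sqrt q=2^{-14}k^{-3}$. Let primes denote an independent copy of the spikes, and put $\varrho=\langle Y,\Pi Y'\rangle$. A Gaussian integral gives $\mathbb E_y[\Lambda(zY)\Lambda(z'Y')]=e^{zz'\varrho}$. Comparing coefficients,
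$$\mathbb E_y[\Lambda_m(Y)\Lambda_m(Y')]=\sum_{j\le m}\frac{\varrho^j}{j!},\qquad\mathbb E_y[R_m(Y)R_m(Y')]=\sum_{j>m}\frac{\varrho^j}{j!}. \tag{12}$$
The variable $\varrho$ has degree four, and $\mathbb E\varrho^2\le\beta^4q$. Hence $\|\varrho\|_{L^{4k}}\le1$ by (Hyp).

Let $\Omega=\{\theta\le1/(8\beta)\}$. Markov's inequality and (9) with $p=2k$ give $\mathbb P(\Omega^c)\le4^{-k}$. We split
$$R_m=\mathbf 1_\Omega R_m-\mathbf 1_{\Omega^c}\Lambda_m+\mathbf 1_{\Omega^c}\Lambda.$$

For the first term, fix $Y'$ in $\Omega'$ and set $A=\pm4\Pi Y'$. Then $\beta\|A\|_F\le1/2$. Using (7) and the inequality $\prod(1-x_i)\ge1-\sum x_i$ for $x_i\in[0,1]$,
$$\mathbb E_Ye^{\langle A,Y\rangle}\le(1-\beta^2\|A\|_F^2)^{-1/2}\le2.$$
Thus $\mathbb E[\mathbf 1_{\Omega'}e^{4|\varrho|}]\le4$. Also $|\sum_{j>m}\varrho^j/j!|\le2^{-m}e^{2|\varrho|}$. By (12) and Cauchy–Schwarz,
$$\mathbb E_y\big|\mathbb E_Y[\Xi\mathbf 1_\Omega R_m]\big|^2\le2^{-m}\,\mathbb E\big[|\Xi||\Xi'|\mathbf 1_{\Omega'}e^{2|\varrho|}\big]\le2^{1-m}\,\mathbb E|\Xi|^2.$$

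For the second term, the same two tools give
$$\mathbb E_y\big|\mathbb E_Y[\Xi\mathbf 1_{\Omega^c}\Lambda_m]\big|^2\le\mathbb E\big[|\Xi|^2\mathbf 1_{\Omega^c}\big]\sum_{j\le m}\frac{\|\varrho^j\|_{L^2}}{j!}\le n^C2^{-k}.$$
By Cauchy–Schwarz in $y$, these two terms contribute at most $n^C2^{-k/2}$ to $\delta_m$.

The third term contributes at most $\mathbb E_0[\Lambda\Gamma\mathbf 1_{\Omega^c}]=\mathbb E[\Gamma\mathbf 1_{\Omega^c}]\le n^C2^{-k}$. ∎

### Proof of Theorem 1

Take $k=\lceil C_0\log(nK)\rceil$, where the absolute constant $C_0$ is chosen at the end. Both claims follow from
$$\alpha\le2^{15}k^4\bar q/\sqrt n. \tag{13}$$
Suppose that (13) fails. Since $\alpha\le1$, we have $k^4\bar q\le\sqrt n$. Choose $h$ as in Lemma 2 and let $G=Z+Y$. That lemma gives
$$\mathbb E\langle G,\Phi(G)\rangle\le\mathbb E\langle W+Y,\Phi(G)\rangle+n^C2^{-k/2}. \tag{14}$$

Let $\mathcal A$ be the event that none of the events in (Gau) occurs. On $\mathcal A$,
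$$\|Z\|_*\ge\frac{\|Z\|_F^2}{\|Z\|}\ge\frac{n^{3/2}}4,\qquad\|Y\|_*\le4k^2h\le\frac n{32},\qquad\|W\|_*\le\frac{8kn^2}h=2^{10}k^4\bar q\,n.$$
So on $\mathcal A$ we have $\|G\|_*\ge n^{3/2}/8$ and
$$\|W+Y\|_*\le2^{11}k^4\bar q\,n\le\tfrac\alpha2\|G\|_*.$$
By (4), it follows that on $\mathcal A$,
$$\langle W+Y,\Phi(G)\rangle\le\tfrac\alpha2\|G\|_*\|\Phi(G)\|\le\tfrac12\langle G,\Phi(G)\rangle.$$

By Cauchy–Schwarz and $\|\Phi\|\le1$, the complement of $\mathcal A$ contributes at most $n^Ce^{-n/128}$ to the right side of (14). Moreover, $\langle G,\Phi(G)\rangle\ge0$ everywhere, and $k\le n$. Hence
$$\tfrac12\,\mathbb E\langle G,\Phi(G)\rangle\le n^Ce^{-k/128},$$
where $C$ does not depend on $C_0$.

On the other hand, (4) and Jensen's inequality give
$$\mathbb E\langle G,\Phi(G)\rangle\ge\mathbb E\|G\|_*/K\ge\mathbb E\|Z\|_*/K\ge1/K.$$
The last two displays contradict each other once $C_0$ is large enough. ∎

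### Proof of Corollary 2

By Theorem 1, the rule is not an $(\bar\alpha,K)$-LMO. So some $G\ne0$ satisfies
$$\langle G,\Phi(G)\rangle\le\big(\bar\alpha\|\Phi(G)\|+1/K\big)\|G\|_*.$$
Put $s=\mathbb E\sum_{t<T}\gamma^t$. Each stepsize is fixed before the corresponding run of the rule, so $\mathbb E[X^0-X^T]=s\,\Phi(G)$. Multiply the displayed inequality by $s$ and use $s\|\Phi(G)\|\le\mathbb E\|X^T-X^0\|$. ∎

## Appendix C. Proofs for Algorithm 1

Let $\ell=C_1\log N$, where $C_1$ is a large absolute constant. We begin with a variant of the standard analysis of Hadamard sketches [23].

**Lemma 4.** *Let $B\in\mathbb R^{a\times b}$, where $a,b\le N$ and $a$ is a power of two. Let $S=\sqrt{a/r}\,RHD$, where $D$ is a diagonal matrix of random signs, $H$ is the orthogonal Hadamard matrix, and $R$ selects $r$ independent uniform rows. If $r\ge\ell^2\max\{1,\|B\|_*/\lambda\}$, then with probability at least $1-N^{-10}$,*
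$$\tfrac12(B^\top B+\lambda^2I)\preceq B^\top S^\top SB+\lambda^2I\preceq\tfrac32(B^\top B+\lambda^2I),\qquad\|SB\|_*\le\ell\|B\|_*.$$

*Proof.* Write the SVD as $B=U_1\Sigma U_2^\top$. Put $F_1=B(B^\top B+\lambda^2I)^{-1/2}$ and $F_2=U_1\Sigma^{1/2}$. By (Hoe), except with probability $4Ne^{-\ell/2}$, every row of $HDF_i$ has squared length at most $\ell\|F_i\|_F^2/a$, for $i=1,2$. Fix such a $D$. Then
$$\|SB\|_*\le\|SF_2\|_F\|\Sigma^{1/2}\|_F\le\sqrt\ell\,\|B\|_*.$$
Next, $\|F_1\|_F^2=\sum_i\sigma_i^2/(\sigma_i^2+\lambda^2)\le\|B\|_*/\lambda$. So $F_1^\top S^\top SF_1$ is a sum of independent positive semidefinite matrices of norm at most $1/\ell$, and its mean is $F_1^\top F_1\preceq I$. Apply (Ber), and multiply on both sides by $(B^\top B+\lambda^2I)^{1/2}$. ∎

### Proof of Lemma 3

**The chain.** Set
$$\nu=e^{\sqrt{\log N}},\qquad J=\lceil\sqrt{\log N}\rceil,\qquad\lambda_j=(\ell\nu)^j\lambda,\qquad N_j=N\nu^{-j}.$$
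Start from $B_0=G$ and $n_{-1}=n_0=n$. For $j<J$, given $B_j$ of size $n_{j-1}\times n_j$, let $r$ be the least power of two with $r\ge\ell^2\max\{1,N_{j+1}\}$. If $r<n_{j-1}$, let $S_j$ be an independent sketch from Lemma 4 with $r$ rows. Otherwise let $S_j=I$. Define
$$B_{j+1}=(S_jB_j)^\top,\qquad n_{j+1}=\min\{r,n_{j-1}\}.$$
Also put
$$A_j=B_j^\top B_j+\lambda_j^2I,\qquad\widetilde A_j=B_{j+1}B_{j+1}^\top+\lambda_{j+1}^2I.$$

Suppose that $\|G\|_*\le N\lambda$. Apply Lemma 4 inductively to the pairs $(B_j,\lambda_{j+1})$. With probability at least $1-N^{-9}$,
$$\|B_j\|_*\le N_j\lambda_j\quad(j\le J),\qquad\tfrac12A_j\preceq\widetilde A_j\preceq\tfrac32(\ell\nu)^2A_j\quad(j<J). \tag{15}$$

**The solver.** Let $p$ be the polynomial from (Che) for $\eta=N^{-11}$ and the interval $\mathcal I=[\frac13(\ell\nu)^{-2},4]$. Define, by downward recursion,
$$M_J=\lambda_J^{-2}I,\qquad\mathcal S_j=p(M_jA_j)M_j,\qquad M_{j-1}=\lambda_j^{-2}(I-B_j\mathcal S_jB_j^\top).$$
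All these matrices are symmetric. We claim that, under (15),
$$\|I-A_j^{1/2}\mathcal S_jA_j^{1/2}\|\le\eta\qquad(0\le j\le J). \tag{16}$$
By the choice of $p$, it suffices to show that the spectrum of $M_jA_j$ lies in $\mathcal I$. For $j=J$ it lies in $[1,2]$, since $N_J\le1$.

Let $j<J$ and assume (16) at level $j+1$. The Woodbury identity reads
$$\widetilde A_j^{-1}=\lambda_{j+1}^{-2}(I-B_{j+1}A_{j+1}^{-1}B_{j+1}^\top).$$
Since $\|B_{j+1}A_{j+1}^{-1/2}\|\le1$, we get $\|M_j-\widetilde A_j^{-1}\|\le\eta\lambda_{j+1}^{-2}$. By (15), $\widetilde A_j^{-1}\succeq\lambda_{j+1}^{-2}(1+N^2)^{-1}I$. Therefore $\frac12\widetilde A_j^{-1}\preceq M_j\preceq2\widetilde A_j^{-1}$. Together with (15), this places the spectrum in $\mathcal I$ and proves (16).

Take $\mathcal S=\mathcal S_0$. The condition number of $A_0$ is at most $1+N^2$, so
$$\|I-A_0\mathcal S\|\le\eta\sqrt{1+N^2}\le N^{-9}.$$

**The cost.** Each $B_j$ is $G$ or $G^\top$ multiplied on both sides by known sketches. So each coordinate of $B_jx$ or $B_j^\top x$ is one rank-one probe of $G$.

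Apart from its recursive call, one iteration at level $j$ multiplies by $B_j$, by $B_{j+1}$ if $j<J$, and by their transposes. This takes $O(\ell^2N\nu^{1-j})$ probes. For $C_1$ large, one call to $\mathcal S_j$ makes at most $\ell^2\nu$ iterations, so level $j$ runs at most $(\ell^2\nu)^{j+1}$ iterations in total. The number of probes is therefore at most
$$C(J+1)\,\ell^{2J+4}\nu^2N=N\exp\big(O(\sqrt{\log N}\log\log N)\big).$$
Each level stores the signs and row indices of one sketch, and $O(1)$ vectors. This is $O(nJ)$ numbers in total. Neither count depends on (15). ∎

### Proof of Theorem 2

Padding and cropping preserve all the claims, so we assume that $n$ is a power of two and $N\ge\max\{n,4\}$. The costs follow from Lemma 3, since a product with $G$ or $G^\top$ takes $n$ probes.

**Comparison with an exact solve.** Write $A=G^\top G+\lambda^2I$ and $r=\|I-A\mathcal S\|$. Let $\mathcal T$ be the event that the test in Line 4 is passed. Define
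$$x^\circ=2\lambda GA^{-1}e,\qquad V^\circ=\mathbf 1_{\mathcal T}\,x^\circ e^\top.$$
Since $\|2\lambda GA^{-1}\|\le1$, we have $|x^\circ|\le1$ and $|x-x^\circ|\le r$. Projection onto the unit ball is nonexpansive, so $\|V-V^\circ\|\le\mathbf 1_{\mathcal T}\min\{r,2\}$.

If $r>N^{-4}$, passing the test forces a fixed standard Gaussian component of $z$ to be at most $N^{-3}$ in absolute value. This has probability at most $N^{-3}$. Hence
$$\mathbb E\|V-V^\circ\|\le3N^{-3}. \tag{17}$$

**The mean of the exact step.** Put $\hat\sigma=|g^\top Gg'|$, which is positive almost surely. Given $\hat\sigma$, the variable $\lambda$ has density $1/(8\lambda\log N)$ on $[N^{-4}\hat\sigma,N^4\hat\sigma]$. For a fixed value of $\lambda$, define
$$\psi(\lambda)=\mathbb P(N^{-4}\hat\sigma\le\lambda\le N^4\hat\sigma)\cdot\mathbb P(\mathcal T\mid\lambda)\in[0,1].$$
The vector $e$ is independent of $(\lambda,\mathcal T)$, and $\mathbb E[ee^\top]=I/n$. With $\kappa_0=(8/\pi)\,n\log N$, we obtain
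$$\kappa_0\,\mathbb EV^\circ=U_1\operatorname{diag}(\phi_i)U_2^\top,\qquad\phi_i=\frac2\pi\int_0^\infty\frac{\sigma_i\,\psi(\lambda)}{\sigma_i^2+\lambda^2}\,d\lambda\in[0,1].$$

We claim that $\psi\ge1-C/N$ on $[\|G\|_*/N,\,N\|G\|_*]$. On this interval Lemma 3 applies, and the test is passed whenever $r\le N^{-9}$ and $|z|\le N^2$. This handles the second factor of $\psi$. For the first factor it suffices that
$$N^{-3}\|G\|_*\le\hat\sigma\le N^3\|G\|_*.$$
The upper inequality fails with probability at most $N^{-3}$, because $\mathbb E\hat\sigma\le\|G\|_F$. For the lower one, note that $\hat\sigma=|\zeta|\,|Gg'|$ and $|Gg'|\ge\|G\|\,|\zeta'|$, where $\zeta$ and $\zeta'$ are standard Gaussians. Since $\|G\|\ge\|G\|_*/N$, it fails with probability at most $2/N$. The claim follows.

Outside the interval, the integral of $\sigma_i/(\sigma_i^2+\lambda^2)$ is at most $\|G\|_*/(N\sigma_i)+1/N$. Therefore
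$$0\le1-\phi_i\le\frac CN+\frac{\|G\|_*}{N\sigma_i}. \tag{18}$$

**Conclusion.** By (17), there is an absolute constant $C'$ with
$$\|\kappa_0\Phi(G)-U_1\operatorname{diag}(\phi_i)U_2^\top\|\le C'/N.$$
Set $\kappa=\kappa_0/(1+C'/N)$, so that $\|\kappa\Phi(G)\|\le1$. Multiplying (18) by $\sigma_i$ and summing gives the second claim. Taking the maximum of (18) over $i$ gives the third. ∎

**Remark (finite differences).** Suppose that $f$ is differentiable at $X$ and $G=\nabla f(X)\ne0$. For a fixed seed, the probes and the output of Algorithm 1 depend continuously on the answers, except when $\lambda=0$ or when equality holds in Line 4. Both exceptions have probability zero. If the probes are replaced by (1), bounded convergence shows that the mean step tends to $\Phi(G)$ as $\tau\to0$.

### Proof of Theorem 3

Let $P,Q\in\mathbb R^{n\times a}$ be independent uniformly random matrices with orthonormal columns. We first show that
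$$\mathbb E\|P^\top GQ\|_*\ge\tfrac12(a/n)^{3/2}\|G\|_*. \tag{19}$$
The left side is convex, positively homogeneous, and invariant under orthogonal transformations on either side of $G$. We may therefore take $G$ diagonal and nonnegative. Averaging over permutations of its diagonal reduces (19) to the case $G=I$.

Let $B=P^\top Q$, with columns $b_j$. Then
$$\mathbb E|b_1|^2=\frac an,\qquad\mathbb E|b_1|^4=\frac{a(a+2)}{n(n+2)},\qquad\mathbb E\langle b_i,b_j\rangle^2\le\frac a{n(n-1)}\quad(i\ne j).$$
The last bound holds because, given one column of $Q$, another is uniform on the unit sphere of its orthogonal complement. Consequently,
$$\mathbb E\sum_i\sigma_i(B)^2=a^2/n,\qquad\mathbb E\sum_i\sigma_i(B)^4\le4a^3/n^2.$$
Hölder's inequality gives
$$\mathbb E\|B\|_*\ge\frac{(a^2/n)^{3/2}}{(4a^3/n^2)^{1/2}}=\frac{a^{3/2}}{2\sqrt n},$$
which proves (19).

Now take a rule for $a\times a$ matrices whose mean step satisfies, for all $B$,
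$$\|\kappa\Phi_a(B)\|\le1,\qquad\langle B,\kappa\Phi_a(B)\rangle\ge\tfrac12\|B\|_*.$$
Reading all $a^2$ entries gives such a rule with $\kappa=1$. For $a\ge2$, Theorem 2 gives one with $a^{1+o(1)}$ probes and $\kappa=O(a\log a)$.

Run this rule on $P^\top GQ$, and return $PVQ^\top$, where $V$ is its output. Each probe of the block is one probe of $G$. For unit vectors $x$ and $x'$,
$$x^\top\kappa\Phi(G)x'\le\mathbb E\big[|P^\top x|\,|Q^\top x'|\big]\le a/n.$$
By (19), $\langle G,\kappa\Phi(G)\rangle\ge\frac14(a/n)^{3/2}\|G\|_*$. Hence (4) holds with $\alpha=\frac14\sqrt{a/n}$ and $K=4\kappa(n/a)^{3/2}\le Cn^{3/2}$. ∎

### Proof of Corollary 3

Let $f^\star$ be the minimum in the statement, and put $G=\nabla f(X^t)$. All iterates have norm at most $\rho\kappa$, so $\|X^{t+1}-X^t\|\le2\gamma^t\rho\kappa$. Smoothness and Theorem 2 give
$$\mathbb E[f(X^{t+1})\mid X^t]\le f(X^t)-\gamma^t\big(\langle G,X^t\rangle+(1-\varepsilon)\rho\|G\|_*\big)+2L(\gamma^t\rho\kappa)^2.$$
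By convexity, the bracket is at least $f(X^t)-f^\star$. Induction on $T\ge1$ then yields $\mathbb Ef(X^T)-f^\star\le8L\rho^2\kappa^2/(T+2)$.

Next, $X^T=-\rho\kappa\sum_{t<T}p_tV^t$, where the weights $p_t=\frac{2(t+1)}{T(T+1)}$ sum to one. Replacing each $V^t$ by its conditional mean gives a matrix of norm at most $\rho$. The difference is a martingale sum. Since $\|V^t\|_F\le1$, its mean squared Frobenius norm is at most $\rho^2\kappa^2\sum_tp_t^2\le2\rho^2\kappa^2/T$. ∎
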